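# A short proof of the worst-case CoVaR and CoES formula under mean-covariance information

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mao, Zhao and Wu determined the worst-case conditional value-at-risk (CoVaR) and conditional expected shortfall (CoES) of two risks with known means, known positive variances and a known positive correlation coefficient. We give a short, self-contained proof of their theorem, which also covers zero correlation. It consists of one application of Jensen's inequality and one explicit example. Separately, we extend the example to obtain both worst-case values for every negative correlation, which answers their open question. As in their work, the distribution of the conditioning risk is assumed to be continuous at its value-at-risk.

**Keywords:** CoVaR; CoES; moment uncertainty; Cantelli's inequality

**2020 Mathematics Subject Classification:** 90C17; 91G70

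## 1 Introduction

A regulator concerned with systemic risk needs to know how large the loss $Y$ of a financial system can be when the loss $X$ of one institution is high. Adrian and Brunnermeier [1] introduced CoVaR for this purpose. We use the variant of Girardi and Ergün [2], studied also by Mainik and Schaanning [3], in which the institution is in distress on the event

$$A=\{X\geqslant \mathrm{VaR}_\alpha(X)\},\qquad \mathrm{VaR}_\alpha(X)=\inf\{x:\mathbb P(X\leqslant x)\geqslant\alpha\}.$$

For $\alpha,\beta\in(0,1)$, the two risk measures are

$$\mathrm{CoVaR}_{\alpha,\beta}(Y|X)=\inf\{y:\mathbb P(Y\leqslant y\mid A)>\beta\},\qquad \mathrm{CoES}_{\alpha,\beta}(Y|X)=\frac1{1-\beta}\int_\beta^1\mathrm{CoVaR}_{\alpha,s}(Y|X)\,\mathrm ds. \tag{1}$$

When only moments are known, it is natural to maximize a risk measure over all distributions with those moments. For a single risk with given mean and variance, the worst-case value-at-risk and expected shortfall are well known [4, 5]; see Li [6] for more general risk measures and Ref. [7] for a survey. Chen et al. [8] studied a related systemic problem with known marginal distributions.

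Mao, Zhao and Wu [9] considered the measures in (1) when the means $\mu_1,\mu_2$, the variances $\sigma_1^2,\sigma_2^2>0$ and the correlation $\rho$ of $(X,Y)$ are given, and the distribution of $X$ is continuous at $\mathrm{VaR}_\alpha(X)$. Their main result [9, Theorem 3.2] states that for $\rho>0$ both worst-case values equal

$$\mu_2+\sigma_2\sqrt{\frac{\nu}{1-\nu}},\qquad \nu=\alpha+\beta(1-\alpha).$$

They computed the worst-case CoVaR at $\rho=-1$ and left the general case $\rho\leqslant0$ open.

To our knowledge, theirs is the only earlier proof. Its upper bound combines a comparison of copulas with the univariate results of Refs. [4, 5]. Its lower bound has two further steps. The worst-case value is first shown to increase with $\rho$, by mixing copulas and interpolating quantile functions. The correlation of comonotonic extremal pairs is then minimized, using a best-case expected shortfall bound from Ref. [10].

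The proof in Section 3 needs none of these steps. We take the extremal two-point loss and add to a multiple of it an uncorrelated noise that vanishes when the loss is high. The resulting $X$ has any prescribed correlation in $[0,1)$ with the loss, while its distress event does not depend on that correlation. The case $\rho=1$ follows by a limit. Section 4, which is not needed for this proof, treats negative correlation under the same continuity assumption.

Several ingredients are classical. The shifted square in the upper bound comes from the usual proof of Cantelli's inequality [11]. The two-point loss is the extremal distribution for that inequality and is also used in Ref. [9]. Prescribing a correlation by combining two uncorrelated variables is standard. What we add is the choice of the noise and the resulting solution for nonpositive correlation.

## 2 Preliminaries

We work on an atomless probability space and fix $\alpha,\beta\in(0,1)$. The standing assumption of Ref. [9] is

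$$\mathbb P\big(X=\mathrm{VaR}_\alpha(X)\big)=0, \tag{C}$$

and it gives $\mathbb P(A)=1-\alpha$. For $\mu_1,\mu_2\in\mathbb R$, $\sigma_1,\sigma_2>0$ and $\rho\in[-1,1]$, let $\mathcal F_\rho$ be the set of distributions of pairs $(X,Y)$ that satisfy (C) and

$$\mathbb E[X]=\mu_1,\quad \mathbb E[Y]=\mu_2,\quad \mathrm{Var}(X)=\sigma_1^2,\quad \mathrm{Var}(Y)=\sigma_2^2,\quad \mathrm{corr}(X,Y)=\rho.$$

Call a random variable *standardized* if it has mean $0$ and variance $1$. Increasing affine maps of $X$ and $Y$ preserve $A$, (C) and $\rho$, and both measures in (1) transform as $Y$ does. In the proofs we therefore take $X$ and $Y$ standardized. Put

$$\nu=\alpha+\beta(1-\alpha),\qquad c=\sqrt{\frac{\nu}{1-\nu}},\qquad\text{so that}\qquad (1-\alpha)(1-\beta)=1-\nu=\frac1{1+c^2}.$$

By definition, $Q(s)=\mathrm{CoVaR}_{\alpha,s}(Y|X)$ is a quantile function of $Y$ given $A$. Thus $Q$ is nondecreasing, and $\int_0^1g(Q(s))\,\mathrm ds=\mathbb E[g(Y)\mid A]$ for every Borel function $g\geqslant0$.

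## 3 Worst-case CoVaR and CoES under moment constraints

### 3.1 Marginal information

The upper bound uses only the mean and variance of $Y$.

**Lemma 3.1.** If $Y$ is standardized, then $\mathrm{CoVaR}_{\alpha,\beta}(Y|X)\leqslant\mathrm{CoES}_{\alpha,\beta}(Y|X)\leqslant c$.

**Proof.** The first inequality holds because $Q$ is nondecreasing. For the second, Jensen's inequality and $\mathbb P(A)\geqslant1-\alpha$ give

$$\Big(\mathrm{CoES}_{\alpha,\beta}(Y|X)+\frac1c\Big)^2\leqslant\frac1{1-\beta}\int_\beta^1\Big(Q(s)+\frac1c\Big)^2\mathrm ds\leqslant\frac{\mathbb E[(Y+1/c)^2\mid A]}{1-\beta}\leqslant\frac{1+1/c^2}{1-\nu}=\Big(c+\frac1c\Big)^2. \tag{2}$$

∎

### 3.2 Mean-covariance information

We now prove Theorem 3.2 of Ref. [9], with $\rho=0$ included.

**Theorem 3.1.** For $\mu_1,\mu_2\in\mathbb R$, $\sigma_1,\sigma_2>0$ and $\rho\in[0,1]$,

$$\sup_{\mathcal F_\rho}\mathrm{CoVaR}_{\alpha,\beta}(Y|X)=\sup_{\mathcal F_\rho}\mathrm{CoES}_{\alpha,\beta}(Y|X)=\mu_2+\sigma_2\sqrt{\frac{\nu}{1-\nu}}.$$

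**Proof.** By Lemma 3.1, it suffices to find standardized pairs that satisfy (C), have correlation $\rho$, and have CoVaR arbitrarily close to $c$. Let $U$ be uniform on $(0,1)$, and define $V$ and $Z$ by

| | $U\leqslant\alpha$ | $\alpha<U\leqslant\nu$ | $U>\nu$ |
|:-:|:-:|:-:|:-:|
| $V$ | $-1/c$ | $-1/c$ | $c$ |
| $Z$ | $a(U-1)$ | $b$ | $0$ |

Choose $a,b>0$ so that $Z$ is standardized: their ratio fixes the mean, and their scale fixes the variance. The variable $V$ is standardized too, and $\mathbb E[VZ]=-\mathbb E[Z]/c=0$. Hence, for $r\in[0,1)$,

$$X_r=rV+\sqrt{1-r^2}\,Z$$

is standardized and has correlation $r$ with $V$.

On $\{U\leqslant\alpha\}$, the variable $X_r$ is a strictly increasing affine function of $U$ and is below $-r/c$. On $\{U>\alpha\}$, it is at least $-r/c$. So $\mathrm{VaR}_\alpha(X_r)$ is its value at $U=\alpha$, condition (C) holds, and its distress event is $A=\{U\geqslant\alpha\}$.

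Since $\mathbb P(U\leqslant\nu\mid U\geqslant\alpha)=\beta$, definition (1) shows that

$$\mathrm{CoVaR}_{\alpha,\beta}(Y|X)\geqslant t\quad\text{whenever } A=\{U\geqslant\alpha\}\text{ and }Y=t\text{ on }\{U>\nu\}. \tag{3}$$

If $\rho<1$, take $(X,Y)=(X_\rho,V)$, for which $t=c$. If $\rho=1$, take $(X,Y)=(X_r,X_r)$, for which $t=rc$, and let $r\uparrow1$. ∎

**Remark 3.1.** The proof shows that both suprema are attained for $0\leqslant\rho<1$. For $\rho=1$, the limit cannot be avoided under (C). Indeed, if $X=Y$ and equality holds in (2), then $X=-1/c$ almost surely on $A^c=\{X<\mathrm{VaR}_\alpha(X)\}$. This event has probability $\alpha$, so $\mathrm{VaR}_\alpha(X)\leqslant-1/c<\mathrm{VaR}_\alpha(X)$, a contradiction.

**Remark 3.2.** Lemma 3.1 uses neither the correlation nor (C). Therefore Theorem 3.1 remains true if (C) is dropped. The same worst-case value also follows when the correlation is unspecified, as in Ref. [9, Theorem 3.1].

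## 4 Negative correlation

The same construction leads to the worst-case values for all correlations. Put

$$p=\nu-\alpha=\beta(1-\alpha),\qquad d=\sqrt{\frac p{1-p}},\qquad \rho_*=-\frac dc.$$

Since $0<p<\nu$, we have $\rho_*\in(-1,0)$. Condition (C), which is part of the definition of $\mathcal F_\rho$, is used in the next upper bound.

**Theorem 4.1.** For $\mu_1,\mu_2\in\mathbb R$, $\sigma_1,\sigma_2>0$ and $\rho\in[-1,1]$,

$$\sup_{\mathcal F_\rho}\mathrm{CoVaR}_{\alpha,\beta}(Y|X)=\sup_{\mathcal F_\rho}\mathrm{CoES}_{\alpha,\beta}(Y|X)=\mu_2+\sigma_2\,\kappa(\rho),$$

where

$$\kappa(\rho)=\begin{cases}c,&\rho\geqslant\rho_*,\\[2pt] -\rho d+\sqrt{(1-\rho^2)(c^2-d^2)},&\rho<\rho_*.\end{cases}$$

**Proof.** Let $\theta=\arccos\rho$ and $\theta_*=\arccos\rho_*$. Then $\kappa(\rho)=c\cos\big((\theta-\theta_*)_+\big)$, where $x_+=\max\{x,0\}$. Since CoVaR is at most CoES, it suffices to bound CoES from above and CoVaR from below.

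*Upper bound.* Let $(X,Y)$ be a standardized pair with correlation $\rho$ that satisfies (C), and let $q=Q(\beta)$. As $q$ is a $\beta$-quantile of $Y$ given $A$ and the space is atomless, there is an event $H$ with

$$A\cap\{Y>q\}\subseteq H\subseteq A\cap\{Y\geqslant q\},\qquad \mathbb P(H\mid A)=1-\beta.$$

Then $\mathbb P(H)=1-\nu$, and

$$\mathrm{CoES}_{\alpha,\beta}(Y|X)=q+\frac{\mathbb E[(Y-q)_+\mid A]}{1-\beta}=\mathbb E[Y\mid H].$$

Let $V_H$ equal $c$ on $H$ and $-1/c$ elsewhere. It is standardized, and every $\xi$ with mean zero satisfies $\mathbb E[\xi\mid H]=c\,\mathbb E[\xi V_H]$.

The event $M=A\setminus H$ has probability $p$. The values of $X$ on $H$ exceed its values on $A^c$, and $M^c=H\cup A^c$. By the Cauchy–Schwarz inequality,

$$c\,\mathbb E[XV_H]=\mathbb E[X\mid H]\geqslant\mathbb E[X\mid M^c]=-\frac{\mathrm{Cov}(X,\mathbf 1_M)}{1-p}\geqslant-d.$$

Regard $X$, $Y$ and $V_H$ as unit vectors in $L^2$. We have shown that the angle between $X$ and $V_H$ is at most $\theta_*$. The angle between $X$ and $Y$ is $\theta$. By the triangle inequality for angles, the angle between $Y$ and $V_H$ is at least $(\theta-\theta_*)_+$. Thus

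$$\mathrm{CoES}_{\alpha,\beta}(Y|X)=c\,\mathbb E[YV_H]\leqslant\kappa(\rho).$$

*Lower bound.* Keep $U$ and $V$ from the proof of Theorem 3.1. In the definition of $Z$, replace $a(U-1)$ by $a(\delta U-1)$ with $\delta\in(0,1]$, and choose $a,b>0$ again so that $Z$ is standardized. We still have $\mathbb E[VZ]=0$. As $\delta\downarrow0$, the two moment equations tend to $\alpha a=pb$ and $\alpha a^2+pb^2=1$, and $a$ tends to $a_0=\sqrt{p/(\alpha\nu)}$. The variables

$$W_\varphi=V\cos\varphi+Z\sin\varphi,\qquad\varphi\in\mathbb R,$$

are standardized, with $\mathrm{corr}(W_\varphi,W_\psi)=\cos(\varphi-\psi)$.

Fix $\varphi\in(0,\theta_*)$. On $\{U\leqslant\alpha\}$, the variable $W_\varphi$ is a strictly increasing affine function of $U$, with largest value

$$w=-\frac{\cos\varphi}{c}-a(1-\delta\alpha)\sin\varphi.$$

It exceeds $w$ on $\{\alpha<U\leqslant\nu\}$, and it equals $c\cos\varphi$ on $\{U>\nu\}$. From $c^2-d^2=\alpha/\big((1-\nu)(1-p)\big)$ and $c+1/c=1/\sqrt{\nu(1-\nu)}$, we get

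$$\cot\theta_*=-\frac{d}{\sqrt{c^2-d^2}}=-\sqrt{\frac{p(1-\nu)}{\alpha}}=-\frac{a_0}{c+1/c}.$$

Consequently,

$$\lim_{\delta\downarrow0}\,(c\cos\varphi-w)=\Big(c+\frac1c\Big)(\cot\varphi-\cot\theta_*)\sin\varphi>0.$$

For small $\delta$, therefore, $W_\varphi>w$ on all of $\{U>\alpha\}$. It then satisfies (C) and has distress event $\{U\geqslant\alpha\}$.

The pair $(X,Y)=(W_\varphi,W_{\varphi-\theta})$ has correlation $\rho$, and by (3) its CoVaR is at least $c\cos(\varphi-\theta)$. The supremum of this quantity over $\varphi\in(0,\theta_*)$ is $\kappa(\rho)$. ∎

**Remark 4.1.** At $\rho=-1$ we obtain $\kappa(-1)=d$, which agrees with the worst-case CoVaR computed in Ref. [9, Remark 3.1].

## 5 Conclusions

The worst-case formula of Mao, Zhao and Wu follows from the inequality (2) and the single family $X_r$. Under their continuity assumption (C), the formula holds exactly when

$$\rho\geqslant\rho_*=-\sqrt{\frac{p(1-\nu)}{(1-p)\nu}},\qquad p=\beta(1-\alpha).$$

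Below this threshold the worst-case CoVaR and CoES still coincide, and Theorem 4.1 gives their common value.

## References

[1] Adrian T, Brunnermeier M K. CoVaR. *American Economic Review*, **2016**, *106* (7): 1705–1741.

[2] Girardi G, Ergün A T. Systemic risk measurement: Multivariate GARCH estimation of CoVaR. *Journal of Banking & Finance*, **2013**, *37* (8): 3169–3180.

[3] Mainik G, Schaanning E. On dependence consistency of CoVaR and some other systemic risk measures. *Statistics & Risk Modeling*, **2014**, *31* (1): 49–77.

[4] El Ghaoui L, Oks M, Oustry F. Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research*, **2003**, *51* (4): 543–556.

[5] Chen L, He S, Zhang S. Tight bounds for some risk measures, with applications to robust portfolio selection. *Operations Research*, **2011**, *59* (4): 847–865.

[6] Li J Y M. Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. arXiv:1609.04065, **2016**.

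[7] Kuhn D, Shafiee S, Wiesemann W. Distributionally robust optimization. arXiv:2411.02549, **2024**.

[8] Chen J, Furman E, Lin X S. Static marginal expected shortfall: Systemic risk measurement under dependence uncertainty. arXiv:2504.19953, **2025**.

[9] Mao T T, Zhao Q, Wu Q Y. Worst-case conditional value-at-risk and conditional expected shortfall based on covariance information. *JUSTC*, **2022**, *52* (5): 4.

[10] Bernard C, Pesenti S M, Vanduffel S. Robust distortion risk measures. https://ssrn.com/abstract=3677078.

[11] Cantelli F P. Sui confini della probabilità. In: *Atti del Congresso Internazionale dei Matematici*, Bologna, **1928**, Vol. 6: 47–59.
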